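# Sharp Lipschitz conditions for the cone formula for limiting subdifferentials of perturbed distance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Li and Yao proved that the limiting subdifferentials of the perturbed distance function $d_S^J$ and of $J+\delta_S$ generate the same cone at a well-posed point of the target set, provided that the local Lipschitz constant of $J$ is zero. In an arbitrary Banach space we replace the last hypothesis by a weaker one: the slopes of $J$ near the point lie in weak\* compact convex sets that decrease to $\{0\}$, have limiting norm $L<1$, and have dentability indices tending to zero. We then obtain $(1-L)\partial d_S\subset\partial d_S^J\subset(1+L)\partial d_S$ at that point. In every infinite-dimensional space both constants are optimal, and the three requirements characterize the slope bounds containing $0$ that guarantee the cone formula. In Asplund spaces we also determine all lower semicontinuous $J:X\to\mathbb R$ with $d_X^J$ finite for which $\partial d_S^J$ generates the limiting normal cone of every closed set through a given point.

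## 1. Introduction

Consider a nonempty closed set $S$ in a real Banach space $X\ne\{0\}$ and a lower semicontinuous (lsc) function $J:S\to\mathbb R$. For $x\in X$, the problem of minimizing $\|x-\cdot\|+J$ over $S$ is denoted by $\min_J(x,S)$; it goes back to Baranger [1]. Its optimal value is the perturbed distance function
$$d_S^J(x):=\inf_{s\in S}\{\|x-s\|+J(s)\}.$$
We put $S_0:=\{x\in S\mid d_S^J(x)=J(x)\}$ and $\operatorname{cone}A:=\bigcup_{\lambda>0}\lambda A$.

For $J\equiv0$ one gets the distance function $d_S$. Its limiting subdifferential recovers the limiting normal cone through Thibault's formula ([19]; see [16, Theorem 1.97])
$$N(\bar x;S)=\operatorname{cone}\partial d_S(\bar x),\qquad \bar x\in S.\tag{1.1}$$
Following the study of Fréchet and proximal subdifferentials in [20], Meng, Li and Yao [15, Theorem 3.2] extended (1.1) to $d_S^J$. If $\bar x\in S_0$ and $\min_J(\bar x,S)$ is well-posed, they showed that $\partial d_S^J(\bar x)\subset\partial(J+\delta_S)(\bar x)\cap B^*$. If, in addition, the local Lipschitz constant $L_{\bar x}$ of $J$ is zero, they obtained the *cone formula*
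$$\operatorname{cone}\partial d_S^J(\bar x)=\operatorname{cone}\big[\partial(J+\delta_S)(\bar x)\cap B^*\big]=\operatorname{cone}\partial(J+\delta_S)(\bar x).\tag{1.2}$$

Later work has treated more general infimal convolutions [12,13,17,18]. In particular, Nam and Cuong [18, Theorem 5.5] turn the above inclusion into an equality when $J$ is Lipschitz on $S$ with constant less than one and either $\dim X<\infty$ or $J+\delta_S$ is lower regular at $\bar x$. Ivanov and Thibault [13] give expressions for limiting subdifferentials of infimum time functions and criteria for their lower regularity. To our knowledge, it has not been determined how far the hypothesis $L_{\bar x}=0$ in (1.2) can be relaxed when no regularity is imposed on $S$.

That hypothesis says that the slopes of $J$ tend to zero in norm at $\bar x$. In this paper we allow them to tend to zero only in the weak\* sense. We bound them by a decreasing sequence of weak\* compact convex sets $K_n\subset X^*$ and require
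$$\bigcap_nK_n=\{0\},\qquad L:=\lim_n\sup_{a\in K_n}\|a\|<1,\qquad\lim_n\rho(K_n)=0,\tag{1.3}$$
where $\rho$ is a dentability index. The hypothesis of [15] is the case $K_n\equiv\{0\}$. Our results are the following.

- Under (1.3) and well-posedness, (1.2) holds in every Banach space, together with the stronger estimate $(1-L)\partial d_S(\bar x)\subset\partial d_S^J(\bar x)\subset(1+L)\partial d_S(\bar x)$ (Theorem 3.2).
- If $\dim X=\infty$ and $0\in\bigcap_nK_n$, then (1.3) is also necessary for (1.2) to hold for all well-posed data with slopes bounded by $\{K_n\}$ (Theorem 4.1). The constants $1\pm L$ are optimal in every infinite-dimensional space (Proposition 4.1).
- The first condition in (1.3) implies the third in Asplund spaces, and also in $\ell_\infty$ and $L^\infty[0,1]$. Among separable spaces this implication characterizes the Asplund spaces (Proposition 3.2 and Corollary 4.1).
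- Let $X$ be Asplund and let $J:X\to\mathbb R$ be lsc with $d_X^J$ finite. Then $N(\bar x;S)=\operatorname{cone}\partial d_S^J(\bar x)$ for all closed $S\ni\bar x$ if and only if $\bar x$ solves the well-posed problem $\min_J(\bar x,X)$ and $J$ has local Lipschitz constant less than one and strict Hadamard derivative zero at $\bar x$ (Theorem 4.2).

In finite dimensions (1.3) forces $L=0$, so the extension of (1.2) concerns infinite-dimensional spaces.

## 2. Preliminaries

We write $B(x,r)$ and $U(x,r)$ for closed and open balls, $B^*$ for the closed unit ball of $X^*$, and $\delta_S$ for the indicator function of $S$. For a nonempty bounded set $A\subset X^*$, let $\sigma_A(x):=\sup_{a\in A}\langle a,x\rangle$ and $\|A\|:=\sup_{a\in A}\|a\|$.

**Definition 2.1.** Let $g:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$.

(a) For $\varepsilon\ge0$,
$$\hat\partial_\varepsilon g(\bar x):=\Big\{x^*\ \Big|\ \liminf_{x\to\bar x}\frac{g(x)-g(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge-\varepsilon\Big\},\qquad\hat\partial g:=\hat\partial_0g.$$

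(b) The limiting subdifferential $\partial g(\bar x)$ consists of the weak\* limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}g(x_k)$, where $0<\varepsilon_k\to0$, $x_k\to\bar x$ and $g(x_k)\to g(\bar x)$. The limiting normal cone is $N(\bar x;S):=\partial\delta_S(\bar x)$.

(c) For $t>0$, $\partial^tg(\bar x)$ consists of the limits of those sequences in (b) for which $\limsup_k\|x_k^*\|\le t$.

Clearly $\partial^tg(\bar x)\subset tB^*$ and $\partial^t\delta_S(\bar x)=t\,\partial^1\delta_S(\bar x)$. The uniform boundedness principle gives $\partial g(\bar x)=\bigcup_{t>0}\partial^tg(\bar x)$.

Let $\varphi$ be Lipschitz near $\bar x$. We denote its Clarke derivative and subdifferential by $\varphi^\circ$ and $\partial_C\varphi$, and the infimum of its Lipschitz constants on neighbourhoods of $\bar x$ by $\operatorname{lip}\varphi(\bar x)$. We call $\varphi$ *strictly differentiable* at $\bar x$ with derivative $a$ if $\partial_C\varphi(\bar x)=\{a\}$. This is strict differentiability in the Hadamard sense [4, Proposition 2.2.4].

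If $\varphi$ is Lipschitz on an open convex set $U$, integration along segments gives
$$q(v):=\sup\Big\{\frac{\varphi(x+tv)-\varphi(x)}t\ \Big|\ t>0,\ x,x+tv\in U\Big\}=\sup_{x\in U}\varphi^\circ(x;v).$$
Thus $q$ is continuous and sublinear. It is therefore the support function of a weak\* compact convex set, denoted by $K(\varphi,U)$, whose norm is the Lipschitz constant of $\varphi$ on $U$.

**Definition 2.2.** A *slice* of a nonempty bounded set $A\subset X^*$ is a set
$$\Sigma(A,e,\alpha):=\{a\in A\mid\langle a,e\rangle>\sigma_A(e)-\alpha\},\qquad e\in X,\ \alpha>0.$$
The dentability index of a nonempty bounded set $K\subset X^*$ is
$$\rho(K):=\sup_{\emptyset\ne A\subset K}\ \inf_{e,\alpha}\ \operatorname{diam}\Sigma(A,e,\alpha).$$

This is a weak\* form of the index studied in [3]. It is monotone and translation invariant, and $\rho(tK)=|t|\rho(K)$.

We shall use the following known results.

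**Proposition 2.1.**

(i) ([5, Theorem I.5.2]) $X$ is Asplund if and only if $\rho(B^*)=0$. This holds if and only if each nonempty bounded subset of $X^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter.

(ii) ([16, Theorems 3.52 and 3.57]) Let $X$ be Asplund and let $\varphi$ be Lipschitz near $\bar x$. Then $\partial_C\varphi(\bar x)$ is the weak\* closed convex hull of $\partial\varphi(\bar x)$. If $\hat\partial\varphi(x)\subset\ell B^*$ for all $x$ near $\bar x$, then $\operatorname{lip}\varphi(\bar x)\le\ell$.

(iii) (Josefson–Nissenzweig; [6, Chapter XII]) If $\dim X=\infty$, then $X^*$ contains a weak\* null sequence of unit vectors.

(iv) (Ekeland [7]) Let $\phi$ be proper, lsc and bounded below on a complete metric space $(E,d)$, and let $\phi(v_0)\le\inf\phi+\alpha\lambda$ with $\alpha,\lambda>0$. Then some $v_1$ with $d(v_0,v_1)\le\lambda$ minimizes $\phi+\alpha d(\cdot,v_1)$.

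The next lemma follows from a standard minimality argument.

**Lemma 2.1.** *Let $T:X\to Y$ be a bounded operator between Banach spaces, let $K\subset Y^*$ be nonempty, weak\* compact and convex, and let $\varepsilon\ge0$. Then $\rho(T^*K+\varepsilon B^*)\le\|T\|\rho(K)+2\varepsilon$.*

**Proof.** Let $\emptyset\ne A\subset T^*K+\varepsilon B^*$ and $\gamma>\rho(K)$. By compactness and Zorn's lemma, there is a minimal weak\* compact convex set $M\subset K$ with $A\subset T^*M+\varepsilon B^*$. Take a slice $\Sigma$ of $M$ of diameter less than $\gamma$. It suffices to find a slice of $A$ inside $T^*\Sigma+\varepsilon B^*$.

If $\Sigma=M$, any slice will do. Otherwise $D:=T^*(M\setminus\Sigma)+\varepsilon B^*$ is weak\* compact and convex, and $A\not\subset D$ by minimality. Hence $\alpha:=\sigma_A(e)-\sigma_D(e)>0$ for some $e\in X$. The slice $\Sigma(A,e,\alpha)$ misses $D$, so it lies in $T^*\Sigma+\varepsilon B^*$. $\square$

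## 3. Limiting subdifferentials at points of $S_0$

From now on $f:=J+\delta_S$, extended by $+\infty$ outside $S$. For $\bar x\in S$, let $L_{\bar x}$ be the infimum over $r>0$ of the Lipschitz constants of $J$ on $S\cap B(\bar x,r)$. The well-posedness hypothesis of [15] reads:

**(W)** $\bar x\in S_0$, and every minimizing sequence of $\min_J(\bar x,S)$ converges to $\bar x$.

Equivalently, $\inf\{\|y-\bar x\|+J(y)\mid y\in S\setminus B(\bar x,r)\}>J(\bar x)$ for all $r>0$. Under (W), $d_S^J$ is finite and nonexpansive.

**Definition 3.1.** A *slope sequence* is a decreasing sequence $\mathcal K=\{K_n\}$ of nonempty weak\* compact convex subsets of $X^*$. We put
$$K_\infty:=\bigcap_nK_n,\qquad L(\mathcal K):=\lim_n\|K_n\|,\qquad\rho(\mathcal K):=\lim_n\rho(K_n).$$

(a) $\mathcal K$ is *admissible* if $K_\infty=\{0\}$, $L(\mathcal K)<1$ and $\rho(\mathcal K)=0$.

(b) $J$ is *$\mathcal K$-Lipschitz* at $\bar x\in S$ if, for each $n$, there is an open neighbourhood $V_n$ of $\bar x$ such that
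$$J(y)-J(x)\le\sigma_{K_n}(y-x)+\tfrac1n\|y-x\|\quad\text{for all }x,y\in S\cap V_n.\tag{3.1}$$

**Remark 3.1.** (i) Condition (3.1) implies $L_{\bar x}\le L(\mathcal K)$. The condition $L_{\bar x}=0$ is exactly (3.1) for the admissible sequence $K_n\equiv\{0\}$.

(ii) By compactness, $\sigma_{K_n}\downarrow\sigma_{K_\infty}$ pointwise. So if $K_\infty=\{0\}$, every sequence $a_n\in K_n$ is weak\* null.

(iii) Suppose that $J$ is defined and Lipschitz on $U(\bar x,r)$. Then $J$ is $\mathcal K$-Lipschitz at $\bar x$ for $K_n:=K(J,U(\bar x,r/n))$. For this sequence, $K_\infty=\partial_CJ(\bar x)$ and $L(\mathcal K)=\operatorname{lip}J(\bar x)$.

Our first lemma is a variant of [15, Lemma 3.3] and [18, Lemma 5.4].

**Lemma 3.1.** *Let $g$ be proper and lsc, let $p:X\to\mathbb R$, and suppose that $\varphi(z):=\inf_y\{g(y)+p(z-y)\}$ is finite on $X$. Let $z^*\in\hat\partial_\varepsilon\varphi(z)$ and $\eta>0$, and let $\{y_j\}$ be a minimizing sequence for $\varphi(z)$. Then, for every large $j$, there is $w\in B(y_j,\eta)$ with $g(w)<\infty$ and $z^*\in\hat\partial_{\varepsilon+\eta}g(w)$.*

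**Proof.** Choose $\delta\in(0,\eta)$ such that
$$\varphi(z+v)\ge\varphi(z)+\langle z^*,v\rangle-(\varepsilon+\eta/2)\|v\|\quad\text{on }B(0,\delta).$$
Let $j$ be so large that $g(y_j)+p(z-y_j)\le\varphi(z)+\eta\delta/4$. Since $\varphi(z+v)\le g(y_j+v)+p(z-y_j)$, the function
$$\phi(v):=g(y_j+v)-\langle z^*,v\rangle+(\varepsilon+\eta/2)\|v\|$$
satisfies $\phi\ge\phi(0)-\eta\delta/4$ on $B(0,\delta)$. By Ekeland's principle, some $v_1\in B(0,\delta/2)$ minimizes $\phi+(\eta/2)\|\cdot-v_1\|$ on $B(0,\delta)$. Take $w:=y_j+v_1$. $\square$

The following proposition records what the arguments of [15, Section 3] give when the norms of the approximating subgradients are retained.

**Proposition 3.1.** *Assume (W) and $L_{\bar x}<\infty$. Then $\partial d_S^J(\bar x)\subset\partial^1f(\bar x)$, with equality if $L_{\bar x}<1$. In particular, $\partial^t\delta_S(\bar x)=t\,\partial d_S(\bar x)$ for all $t>0$.*

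**Proof.** Let $x_k^*\in\hat\partial_{\varepsilon_k}d_S^J(z_k)$ with $z_k\to\bar x$ and $\varepsilon_k\to0$. Then $\|x_k^*\|\le1+\varepsilon_k$. Lemma 3.1 provides $y_k,w_k\in S$ with
$$\|z_k-y_k\|+J(y_k)\le d_S^J(z_k)+\tfrac1k,\qquad\|w_k-y_k\|\le\tfrac1k,\qquad x_k^*\in\hat\partial_{\varepsilon_k+1/k}f(w_k).$$
The sequence $\{y_k\}$ is minimizing for $\min_J(\bar x,S)$. Hence $w_k\to\bar x$, and so $J(w_k)\to J(\bar x)$. This proves the inclusion.

Now let $J$ be $\ell$-Lipschitz on $S_r:=S\cap B(\bar x,r)$ with $\ell<1$. By (W), there is $m\in(0,r)$ with $\|y-\bar x\|+J(y)\ge J(\bar x)+2m$ on $S\setminus S_r$. For $z\in U(\bar x,m)$, the infimum defining $d_S^J(z)$ may therefore be taken over $S_r$. In particular, $d_S^J=J$ on $S\cap U(\bar x,m)$.

Let $x\in S\cap U(\bar x,m)$, $\varepsilon>0$ and $x^*\in\hat\partial_\varepsilon f(x)$ with $\|x^*\|\le1+\varepsilon$. For $z$ near $x$, the infimum may be restricted further to those $y\in S_r$ with $\|z-y\|+J(y)\le\|z-x\|+J(x)$. Such $y$ satisfy $(1-\ell)\|y-x\|\le2\|z-x\|$. Thus, for $z$ close enough to $x$,
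$$\begin{aligned}\langle x^*,z-x\rangle&\le(1+\varepsilon)\|z-y\|+J(y)-J(x)+2\varepsilon\|y-x\|\\&\le\|z-y\|+J(y)-J(x)+\alpha\varepsilon\|z-x\|,\end{aligned}$$
where $\alpha:=1+6/(1-\ell)$. Taking the infimum over $y$ gives $x^*\in\hat\partial_{\alpha\varepsilon}d_S^J(x)$. As $\alpha$ is independent of $x$ and $\varepsilon$, the reverse inclusion follows. The last assertion is the case $J\equiv0$. $\square$

To compare $f$ with $\delta_S$ we must produce approximate subgradients at nearby points. In Asplund spaces the fuzzy sum rule does this [8]; see [9] for Asplund generated spaces. We need a quantitative version valid in every Banach space. It rests on the known principle that small slices yield approximate Fréchet differentiability (cf. [10,14]).

**Lemma 3.2.** *Let $K\subset X^*$ be nonempty, weak\* compact and convex, and let $\varphi:X\to\mathbb R$ satisfy $\varphi(y)-\varphi(x)\le\sigma_K(y-x)$ for all $x,y$. If $\gamma>\rho(K)$, then every open ball $U$ contains a point $z$ with $K\cap\hat\partial_\gamma\varphi(z)\ne\emptyset$.*

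**Proof.** Put $A:=K(\varphi,U)\subset K$ and $q:=\sigma_A$. Take $\gamma'\in(\rho(K),\gamma)$, a slice $\Sigma=\Sigma(A,e,\alpha)$ of diameter less than $\gamma'$, and $a_0\in\Sigma$. Let $M>2\|K\|/\alpha$. For $\|u\|=1$ we have
$$q(Me-u)\le Mq(e)-\langle a_0,u\rangle+\gamma'.$$
Indeed, for $a\in\Sigma$ the right side bounds $\langle a,Me-u\rangle$ because $\|a-a_0\|<\gamma'$. For $a\in A\setminus\Sigma$ we have $\langle a,Me-u\rangle\le Mq(e)-M\alpha+\|K\|\le Mq(e)-\|K\|$.

By the definition of $q(e)$ and Lebesgue's differentiation theorem, there is $z\in U$ such that $t\mapsto\varphi(z+te)$ has at $0$ a derivative greater than $q(e)-(\gamma-\gamma')/M$. Hence, for all small $t>0$ and all unit vectors $u$,
$$\varphi(z+tu)\ge\varphi(z+tMe)-t\,q(Me-u)\ge\varphi(z)+t\langle a_0,u\rangle-t\gamma.$$
So $a_0\in\hat\partial_\gamma\varphi(z)$. $\square$

**Lemma 3.3.** *Let $K$ be as in Lemma 3.2, let $\varepsilon>0$, and let $g$ be lsc, proper and finite at $x$. Suppose that*
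$$g(x)\le g(y)+\sigma_K(x-y)+\varepsilon\|y-x\|\quad\text{for all }y\text{ near }x.$$
*Then every neighbourhood of $x$ contains a point $w$ with $g(w)<\infty$ and $K\cap\hat\partial_{\rho(K)+6\varepsilon}\,g(w)\ne\emptyset$.*

**Proof.** Let $r>0$ be any radius such that the inequality holds on $B(x,r)$. Put $K':=K+2\varepsilon B^*$, $R:=\|K'\|$, $g_r:=g+\delta_{B(x,r)}$ and
$$\varphi(z):=\inf_y\{g_r(y)+\sigma_{K'}(z-y)\}.$$
For all $y,z$,
$$g_r(y)+\sigma_{K'}(z-y)\ge g(x)+\varepsilon\|y-x\|-R\|z-x\|,\qquad\varphi(z)\le g(x)+R\|z-x\|.$$
So $\varphi$ is finite, and every minimizing sequence for $\varphi(z)$ satisfies $\limsup_j\|y_j-x\|\le2R\|z-x\|/\varepsilon$.

Moreover, $\varphi(z')-\varphi(z)\le\sigma_{K'}(z'-z)$, and $\rho(K')\le\rho(K)+2\varepsilon$ by Lemma 2.1. Lemma 3.2 therefore gives $z\in U(x,\varepsilon r/(4R))$ and $a'\in K'\cap\hat\partial_{\rho(K)+3\varepsilon}\varphi(z)$. Lemma 3.1 with $\eta=\min\{\varepsilon,r/2\}$ then gives $w\in U(x,r)$ with $a'\in\hat\partial_{\rho(K)+4\varepsilon}g(w)$. Finally, replace $a'$ by a point of $K$ at distance at most $2\varepsilon$. $\square$

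**Lemma 3.4.** *If $\rho(\mathcal K)=0$, every sequence $a_n\in K_n$ has a subsequence converging weak\* to a point of $K_\infty$.*

**Proof.** Given any subsequence, its set $C$ of weak\* cluster points is a nonempty subset of $K_\infty$, and $\rho(K_\infty)=0$. For $\varepsilon>0$, take a slice $\Sigma(C,e,\alpha)$ of diameter less than $\varepsilon$. Infinitely many terms satisfy $\langle a_n,e\rangle>\sigma_C(e)-\alpha/2$, and all cluster points of these terms lie in the slice. Repeating this with $\varepsilon=1/j$ and diagonalizing, we get a subsequence with only one cluster point. It converges because $K_1$ is weak\* compact. $\square$

We can now compare the perturbed and the unperturbed distance functions.

**Theorem 3.1.** *Assume (W). Let $J$ be $\mathcal K$-Lipschitz at $\bar x$, where $\rho(\mathcal K)=0$, and put $L:=L(\mathcal K)$.*

(i) $\partial d_S^J(\bar x)\subset\partial f(\bar x)\cap B^*\cap\big[K_\infty+(1+L)\partial d_S(\bar x)\big]$.

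(ii) *If $L<1$, then $(1-L)\partial d_S(\bar x)\subset\partial d_S^J(\bar x)-K_\infty$.*

(iii) *If $K_\infty=\{a\}$, then $\partial f(\bar x)=a+N(\bar x;S)$.*

**Proof.** We show that, for every $t>0$,
$$\partial^t\delta_S(\bar x)\subset\partial^{t+L}f(\bar x)-K_\infty,\qquad\partial^tf(\bar x)\subset\partial^{t+L}\delta_S(\bar x)+K_\infty.\tag{3.2}$$

Let $x^*\in\partial^t\delta_S(\bar x)$, with a defining sequence $x_n^*\in\hat\partial_{\varepsilon_n}\delta_S(x_n)$. After passing to a subsequence, $x_n\in S\cap V_n$ and $\varepsilon_n<1/n$. For $g:=f-x_n^*$ and $y\in S$ near $x_n$, (3.1) gives
$$g(x_n)-g(y)=J(x_n)-J(y)+\langle x_n^*,y-x_n\rangle\le\sigma_{K_n}(x_n-y)+\tfrac2n\|y-x_n\|.$$
By Lemma 3.3 there are $w_n\in S\cap B(x_n,1/n)$ and $a_n\in K_n$ with
$$x_n^*+a_n\in\hat\partial_{\rho(K_n)+12/n}f(w_n).$$
By Lemma 3.4, a subsequence of $\{a_n\}$ converges weak\* to some $a\in K_\infty$. Since $\limsup_n\|x_n^*+a_n\|\le t+L$, we get $x^*+a\in\partial^{t+L}f(\bar x)$.

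For the second inclusion, start from $x_n^*\in\hat\partial_{\varepsilon_n}f(x_n)$, normalized in the same way, and put $g:=\delta_S-x_n^*$. For $y\in S$ near $x_n$,
$$g(x_n)-g(y)\le J(y)-J(x_n)+\tfrac1n\|y-x_n\|\le\sigma_{-K_n}(x_n-y)+\tfrac2n\|y-x_n\|.$$
Lemma 3.3 applied to $-K_n$ gives $a_n\in K_n$ and $w_n\in S\cap B(x_n,1/n)$ with $x_n^*-a_n\in\hat\partial_{\rho(K_n)+12/n}\delta_S(w_n)$. We conclude as before.

Assertion (i) follows from Proposition 3.1 and the second inclusion in (3.2) with $t=1$. Assertion (ii) follows from Proposition 3.1 and the first inclusion with $t=1-L$. Taking unions over $t$ in (3.2) gives (iii). $\square$

For strictly differentiable $J$ on an Asplund space, (iii) also follows from the known sum rule [16, Theorem 2.33].

**Theorem 3.2.** *Let $X$ be any Banach space. Assume (W), and let $J$ be $\mathcal K$-Lipschitz at $\bar x$ for an admissible $\mathcal K$. With $L:=L(\mathcal K)$, we have*
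$$(1-L)\,\partial d_S(\bar x)\subset\partial d_S^J(\bar x)\subset(1+L)\,\partial d_S(\bar x).\tag{3.3}$$
*Moreover, the cone formula (1.2) holds, and*
$$\operatorname{cone}\partial d_S^J(\bar x)=\partial(J+\delta_S)(\bar x)=N(\bar x;S).\tag{3.4}$$

**Proof.** Theorem 3.1 with $K_\infty=\{0\}$ gives (3.3) and $\partial f(\bar x)=N(\bar x;S)$. Combining these with (1.1) gives (3.4). Since $N(\bar x;S)$ is a cone, (1.2) follows. $\square$

For $K_n\equiv\{0\}$ we recover [15, Theorem 3.2(ii)], with the additional equality $\partial d_S^J(\bar x)=\partial d_S(\bar x)$.

In many spaces the dentability requirement is automatic. A space is called *Grothendieck* if weak\* null sequences in its dual are weakly null. The spaces $\ell_\infty$ and $L^\infty[0,1]$ are Grothendieck spaces of the form $C(\Omega)$ with $\Omega$ compact [11].

**Proposition 3.2.** *Let $X$ be an Asplund space or a Grothendieck space $C(\Omega)$. Then $K_\infty=\{0\}$ implies $\rho(\mathcal K)=0$.*

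**Proof.** The Asplund case is Proposition 2.1(i). Let $X=C(\Omega)$ be Grothendieck and fix $\varepsilon>0$. We claim that there are $n$ and a positive measure $\nu\in X^*$ such that $\|(|\mu|-\nu)^+\|\le\varepsilon$ for all $\mu\in K_n$.

If not, choose $\mu_n\in K_n$ inductively so that
$$\Big\|\Big(|\mu_n|-n\sum_{j<n}|\mu_j|\Big)^+\Big\|>\varepsilon.\tag{3.5}$$
The sequence $\{\mu_n\}$ is weak\* null, hence weakly null. It lies in $L^1(\nu_0)$, where $\nu_0:=\sum_j2^{-j}|\mu_j|$, and it is uniformly integrable by the Dunford–Pettis theorem. So there is $M$ with $\|(|\mu_n|-M\nu_0)^+\|\le\varepsilon/2$ for all $n$. For $n\ge M$, the left side of (3.5) is then at most $\varepsilon/2+M2^{1-n}\|K_1\|$. This contradicts (3.5) for large $n$ and proves the claim.

Each $\mu\in K_n$ is thus within $\varepsilon$ of a measure $\phi\nu$ with $|\phi|\le1$. Hence $K_n\subset T^*K+\varepsilon B^*$, where $T:C(\Omega)\to L^2(\nu)$ is the natural map and $K$ is a closed ball of $L^2(\nu)$. Since $\rho(K)=0$, Lemma 2.1 gives $\rho(K_n)\le2\varepsilon$. $\square$

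Remark 3.1(iii) now yields the following.

**Corollary 3.1.** *Let $X$ be an Asplund space or a Grothendieck space $C(\Omega)$. Assume (W). Suppose that $J$ is defined and Lipschitz on a neighbourhood of $\bar x$ in $X$, is strictly differentiable at $\bar x$ with derivative $0$, and satisfies $L:=\operatorname{lip}J(\bar x)<1$. Then (1.2), (3.3) and (3.4) hold.*

**Example 3.1.** Let $X=L^p[0,1]$ with $1<p<\infty$, let $Q:=\{x\mid|x|\le1\text{ a.e.}\}$, and let $J:=\kappa\,d_Q$ with $0<|\kappa|<1$. The convex nonexpansive function $d_Q$ has zero derivative at $0$ in every bounded direction. Such directions are dense, so $\partial_CJ(0)=\{0\}$. Condition (W) holds at $0$ because $J$ is $|\kappa|$-Lipschitz. Corollary 3.1 thus applies to every closed $S\ni0$.

On the other hand, suppose that $S$ contains all nonnegative functions. Comparing a nonnegative $x\notin Q$ of small norm with $\min\{x,1\}$ gives $L_0=|\kappa|>0$. So [15, Theorem 3.2(ii)] does not apply.

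## 4. Necessity of the conditions

We first build a set whose normals carry a large weak\* null component. This is the mechanism behind the non-closed limiting normal cone in [2].

Fix a slope sequence $\mathcal K$ with $K_\infty=\{0\}$, a number $R\ge\|K_1\|$, and nonempty sets $A_n\subset K_n$. Fix also $\eta\in(0,1/2]$, a unit vector $u\in X$, and a weak\* null sequence of unit vectors $e_n^*$. Put
$$x_n:=4^{-n}u,\qquad c_n:=\frac{4^{-n}}{8n},\qquad r_n:=\frac{c_n}{3R+3},$$
$$H_n:=\big\{h\ \big|\ -\eta r_n<\langle e_n^*,h\rangle<\eta\min\{\|h\|,r_n-\|h\|\}\big\},\qquad S:=X\setminus\bigcup_n(x_n+H_n).$$
Each $H_n$ is an open subset of $U(0,2r_n)$. So $S$ is closed and contains $0$, and it depends on $\mathcal K$ and $\{A_n\}$ only through $R$. With $g_n(h):=\inf_{a\in A_n}\langle a,h\rangle$, define
$$J_n(x_n+h):=\max\big\{0,\ c_n+\min\{g_n(h),c_n\}-\tfrac1n\|h\|\big\},\qquad J:=\sup_nJ_n.$$

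**Lemma 4.1.** *For these data and $\bar x=0$, the following hold.*

(i) *$J$ is Lipschitz on $X$ and satisfies (3.1) with $X$ in place of $S$. Condition (W) holds, and $\partial f(0)=X^*$.*

(ii) *If $A_n=\{\kappa_ne_n^*\}$ with $\kappa_n\to\kappa\in[-1,1]$, then $\partial d_S^J(0)\subset\frac{\eta(1+\kappa)}{1-\eta}B^*$. If also $L(\mathcal K)<1$, then $\partial d_S^J(0)\supset\frac{\eta(1+\kappa)}{1+\eta}B^*$.*

(iii) *If all slices of all the sets $A_n$ have diameter at least $\gamma$, where $\gamma>16(R+2)\eta$, then $\partial d_S^J(0)\subset\{0\}$.*

**Proof.** (i) The function $J_n$ is $(R+1)$-Lipschitz and vanishes outside $D_n:=B(x_n,4^{-n}/4)$. These balls are pairwise disjoint, and
$$J(x_n+h)=c_n+g_n(h)-\tfrac1n\|h\|\quad\text{for }\|h\|\le3r_n.\tag{4.1}$$
Since $\sigma_{K_n}\ge0$, each $J_m$ with $m\ge n$ satisfies the inequality in (3.1) on all of $X$. Hence $J$ satisfies it on $U(0,4^{-n})$. Condition (W) holds because $J\ge0=J(0)$.

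Near $x_n$, the set $S$ coincides with $x_n+C_n$, where $C_n:=\{h\mid\langle e_n^*,h\rangle\ge\eta\|h\|\}$. Given $v^*\in X^*$, put $s:=(\|v^*\|+R+1)/\eta$. Then $\langle v^*-se_n^*,h\rangle\le-(R+1)\|h\|$ on $C_n$, so $v^*-se_n^*\in\hat\partial f(x_n)$. Letting $n\to\infty$ gives $v^*\in\partial f(0)$.

*A common step for (ii) and (iii).* Let $x^*\in\partial d_S^J(0)$. By Proposition 3.1, $x^*$ is the weak\* limit of some $x_k^*\in\hat\partial_{\varepsilon_k}f(w_k)$ with $w_k\to0$, $0<\varepsilon_k\to0$ and $\limsup_k\|x_k^*\|\le1$. After passing to a subsequence, one of three cases occurs for all $k$.

*Case 1: $w_k=0$.* The spheres of radius $4^{-n}/2$ about $0$ miss every $D_m$, so $f=0$ on them. Hence $\|x_k^*\|\le\varepsilon_k$ and $x^*=0$.

*Case 2: $w_k\in\operatorname{int}S$.* By (3.1), $\langle x^*,v\rangle\le\sigma_{K_n}(v)+\|v\|/n$ for all $n$ and $v$. Hence $x^*=0$.

*Case 3: $w_k=x_n+h$ with $\|h\|\le2r_n$, where $n=n_k\to\infty$.* As $h\notin H_n$, one of the two inequalities defining $H_n$ fails. Put $(\tau,\theta):=(-1,0)$ if the left one fails, and $(\tau,\theta):=(1,\eta)$ otherwise. We may assume that this pair is independent of $k$. Let
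$$C:=\{v\mid\tau\langle e_n^*,v\rangle\ge\theta\|v\|\}.$$
The failed inequality still fails at $h+v$ for $v\in C$. Hence $w_k+v\in S$ whenever $v\in C$ and $\|v\|\le r_n$. By (4.1), there is $\delta\in(0,r_n]$ such that
$$\langle x_k^*,v\rangle\le g_n(h+v)-g_n(h)+(\tfrac1n+2\varepsilon_k)\|v\|\quad\text{for }v\in C,\ \|v\|=\delta.$$

Let $\Sigma_k:=\Sigma(A_n,-h,\varepsilon_k\delta)$ and $\varepsilon_k':=1/n+3\varepsilon_k$. For $a\in\Sigma_k$ we have $g_n(h+v)-g_n(h)\le\langle a,v\rangle+\varepsilon_k\delta$. By homogeneity, $\langle x_k^*-a,v\rangle\le\varepsilon_k'\|v\|$ on $C$. Since $\theta<1$, the convex constraint defining $C$ has a Slater point. The Lagrange multiplier rule therefore gives $s=s(k,a)\ge0$ with
$$\|x_k^*-a+s\tau e_n^*\|\le s\theta+\varepsilon_k'.\tag{4.2}$$
In particular, $s(1-\theta)\le\|x_k^*\|+R+\varepsilon_k'$, so $s\le2(R+2)$ for large $k$.

(ii) Only Case 3 needs attention, and there $a=\kappa_ne_n^*$. Passing to the weak\* limit in (4.2) gives $\|x^*\|\le\theta\limsup_ks$. If $\theta=0$, then $x^*=0$. Otherwise (4.2) gives $s-\kappa_n\le\|x_k^*\|+s\eta+\varepsilon_k'$, so $\limsup_ks\le(1+\kappa)/(1-\eta)$. This proves the upper estimate.

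For the lower estimate, put $s:=(1+\kappa)/(1+\eta)$, and note that $s\ge\kappa$. If $\|v^*\|\le s\eta$, then $v^*-se_n^*\le0$ on $C_n$. By (4.1),
$$v^*+(\kappa_n-s)e_n^*\in\hat\partial_{1/n}f(x_n).$$
The upper limit of the norms of these functionals is at most $s\eta+s-\kappa=1$. So $v^*\in\partial^1f(0)$, which equals $\partial d_S^J(0)$ by Proposition 3.1.

(iii) We show that Case 3 cannot occur. Fix $k$ so large that $\beta:=2(R+2)\eta+\varepsilon_k'$ satisfies $8\beta<\gamma$ and, by (4.2),
$$\Sigma_k\subset x_k^*+\mathbb Re_n^*+\beta B^*.$$
Write $\alpha:=\varepsilon_k\delta$, and take a unit vector $v$ with $\langle e_n^*,v\rangle\ge1/2$. The convex function $\phi(t):=\sigma_{A_n}(-h+tv)$ is differentiable at some $t_0$ with $4R|t_0|<\alpha$. Choose $t_1>0$ with
$$\phi(t_0+t_1)+\phi(t_0-t_1)-2\phi(t_0)\le\beta t_1/2.$$
Put $\alpha':=\min\{\alpha/2,\beta t_1/4\}$ and $\Sigma':=\Sigma(A_n,-h+t_0v,\alpha')$. Since $2R|t_0|+\alpha'\le\alpha$, we have $\Sigma'\subset\Sigma_k$. For $a,a'\in\Sigma'$,
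$$t_1\langle a-a',v\rangle\le\phi(t_0+t_1)+\phi(t_0-t_1)-2\phi(t_0)+2\alpha'\le\beta t_1.$$
By symmetry, $|\langle a-a',v\rangle|\le\beta$. Writing $a-a'=\lambda e_n^*+b$ with $\|b\|\le2\beta$, we obtain $|\lambda|\le6\beta$. Hence $\operatorname{diam}\Sigma'\le8\beta<\gamma$, a contradiction. $\square$

Take $K_n=A_n=\{0\}$, keeping the same $R$ and hence the same $S$. Then Lemma 4.1(ii) and Theorem 3.2 with $L=0$ give
$$\frac\eta{1+\eta}B^*\subset\partial d_S(0)\subset\frac\eta{1-\eta}B^*,\qquad N(0;S)=X^*.\tag{4.3}$$

We now show that admissibility is exactly what the cone formula requires.

**Theorem 4.1.** *Let $\dim X=\infty$, and let $\mathcal K$ be a slope sequence with $0\in K_\infty$. The following are equivalent.*

(a) *$\mathcal K$ is admissible.*

(b) *Formula (1.2) holds for all $(S,J,\bar x)$ such that (W) holds and $J$ is $\mathcal K$-Lipschitz at $\bar x$.*

(c) *The first equality in (1.2) holds for all such $(S,J,\bar x)$.*

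*If (a) fails, there is such a triple for which $J$ is Lipschitz on $X$, (3.1) holds with $X$ in place of $S$, $\partial(J+\delta_S)(\bar x)=X^*$, and $\operatorname{cone}\partial d_S^J(\bar x)\ne X^*$.*

**Proof.** Theorem 3.2 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial. It remains to prove the last statement.

Suppose first that $K_\infty\ne\{0\}$. By convexity, there is $a\in K_\infty$ with $0<\|a\|<1$. Using Proposition 2.1(iii), take $S$ as in (4.3) with $2\eta/(1-\eta)<\|a\|/2$, and let $J:=\langle a,\cdot\rangle$. Then (3.1) and (W) hold at $0$. Theorem 3.1, applied to the constant slope sequence $\{a\}$, gives
$$\partial f(0)=X^*,\qquad\partial d_S^J(0)\subset a+\tfrac12\|a\|B^*.$$
The cone generated by this ball does not contain $-a$.

Suppose next that $K_\infty=\{0\}$ and $L(\mathcal K)\ge1$. Choose $a_n\in K_n$ with $\|a_n\|=n/(n+1)$. Then $e_n^*:=-a_n/\|a_n\|$ is weak\* null. Lemma 4.1(i),(ii), with $A_n=\{a_n\}$ and $\kappa=-1$, gives $\partial f(0)=X^*$ and $\partial d_S^J(0)\subset\{0\}$.

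Finally, suppose that $K_\infty=\{0\}$ and $\rho(\mathcal K)>\gamma>0$. Each $K_n$ contains a nonempty set $A_n$ all of whose slices have diameter at least $\gamma$. Take $\{e_n^*\}$ from Proposition 2.1(iii) and $\eta\le1/2$ with $16(R+2)\eta<\gamma$. Lemma 4.1(i),(iii) again gives $\partial f(0)=X^*$ and $\partial d_S^J(0)\subset\{0\}$. $\square$

**Proposition 4.1.** *Let $\dim X=\infty$ and $0<L<1$. There is an admissible $\mathcal K$ with $L(\mathcal K)=L$ such that, over the data allowed in Theorem 3.2, the constant $1-L$ in (3.3) cannot be increased and the constant $1+L$ cannot be decreased.*

**Proof.** Take $\{e_n^*\}$ from Proposition 2.1(iii). Define $T_n:X\to c_0$ by $T_nx:=(\langle e_m^*,x\rangle)_{m\ge n}$, and let $K_n$ be the image under $T_n^*$ of the closed ball of radius $L$ about $0$ in $\ell_1$. Then
$$\sigma_{K_n}(x)=L\sup_{m\ge n}|\langle e_m^*,x\rangle|\downarrow0,\qquad\|K_n\|=L.$$
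Since $c_0$ is Asplund, Lemma 2.1 gives $\rho(K_n)=0$. So $\mathcal K$ is admissible. We use Lemma 4.1(ii) together with (4.3).

For $A_n=\{-Le_n^*\}$, an inclusion $c\,\partial d_S(0)\subset\partial d_S^J(0)$ forces $c\le(1-L)\frac{1+\eta}{1-\eta}$. For $A_n=\{Le_n^*\}$, an inclusion $\partial d_S^J(0)\subset c\,\partial d_S(0)$ with $c>0$ forces $c\ge(1+L)\frac{1-\eta}{1+\eta}$. Let $\eta\to0$. $\square$

**Corollary 4.1.** *For a Banach space $X$, the following are equivalent.*

(a) *Formula (1.2) holds for all $(S,J,\bar x)$ satisfying the hypotheses on these data in Corollary 3.1.*

(b) *Every slope sequence with $K_\infty=\{0\}$ has $\rho(\mathcal K)=0$.*

*If every continuous convex function on $X$ has a point of Gâteaux differentiability, in particular if $X$ is separable, these statements hold if and only if $X$ is Asplund.*

**Proof.** Theorem 3.2 and Remark 3.1(iii) give (b)$\Rightarrow$(a). If (b) fails for $\mathcal K$, then $\dim X=\infty$, and after scaling we may assume $L(\mathcal K)<1$. The function $J$ given by Theorem 4.1 then has $\operatorname{lip}J(\bar x)<1$ and $J^\circ(\bar x;\cdot)\le\lim_n\sigma_{K_n}=0$. So (a) fails.

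Asplund spaces satisfy (b). Suppose that $X$ has the stated differentiability property and is not Asplund. By Proposition 2.1(i), there are $\gamma>0$ and a nonempty bounded set $A\subset X^*$ whose nonempty relatively weak\* open subsets all have diameter at least $\gamma$. Let $\sigma_A$ have Gâteaux derivative $a$ at some point $e$, and put
$$K_n:=\{b\in\overline{\operatorname{co}}^{\,w^*}A\mid\langle b,e\rangle\ge\sigma_A(e)-1/n\}-a.$$
Then $K_\infty=\partial\sigma_A(e)-a=\{0\}$. The set $K_n+a$ contains $\Sigma(A,e,1/n)$, and every slice of the latter is relatively weak\* open in $A$. Hence $\rho(K_n)\ge\gamma$ for all $n$. $\square$

Thus (a) holds in $\ell_\infty$ and $L^\infty[0,1]$, but fails in $\ell_1$, $L^1[0,1]$ and $C[0,1]$.

Theorem 4.1 concerns classes of perturbations. In Asplund spaces we can treat one fixed perturbation. Here $J$ is defined on all of $X$ and is restricted to each set $S$.

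**Lemma 4.2.** *Let $X$ be Asplund, and let $J:X\to\mathbb R$ be lsc with $d_X^J$ finite and $\partial d_X^J(\bar x)\subset\{0\}$. Then one of the following holds.*

(A) *$J=d_X^J$ near $\bar x$, $\partial_CJ(\bar x)=\{0\}$ and $\operatorname{lip}J(\bar x)<1$.*

(B) *There is a closed set $S\ni\bar x$ with $N(\bar x;S)=X^*$ and $\partial d_S^J(\bar x)\subset\{0\}$.*

**Proof.** Suppose first that $\bar x$ lies in the closure of the open set $\{J>d_X^J\}$. Choose pairwise disjoint balls $B(x_n,r_n)$ not containing $\bar x$, with $x_n\to\bar x$ and $r_n\to0$, such that $J-d_X^J$ has a positive infimum on each of them. Put
$$S:=X\setminus\bigcup_n\big(U(x_n,r_n)\setminus\{x_n\}\big).$$
Each $x_n$ is isolated in $S$, so $N(\bar x;S)=X^*$.

Let $\{y_j\}$ be a minimizing sequence for $d_X^J(z)$. Then
$$J(y_j)-d_X^J(y_j)\le J(y_j)+\|z-y_j\|-d_X^J(z)\to0,$$
so each ball contains only finitely many terms. Thus either $y_j\in S$ for all large $j$, or a subsequence tends to $\bar x\in S$. In both cases $d_S^J(z)=d_X^J(z)$, by lower semicontinuity in the second case. So (B) holds.

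Suppose now that $J=d_X^J$ on some ball $U(\bar x,r)$. Then $J$ is nonexpansive there, and $\partial_CJ(\bar x)=\{0\}$ by Proposition 2.1(ii). If $\operatorname{lip}J(\bar x)<1$, then (A) holds. We assume that $\operatorname{lip}J(\bar x)=1$ and prove (B) in four steps.

*Step 1: construction of $S$.* Proposition 2.1(ii), applied to $-J$, gives $x_n\to\bar x$ and $a_n\ne0$ with $-a_n\in\hat\partial(-J)(x_n)$ and $\|a_n\|\to1$. Since $a_n\in\partial_CJ(x_n)$, we have $x_n\ne\bar x$. By the upper semicontinuity of $J^\circ$, the sequence $e_n^*:=a_n/\|a_n\|$ is weak\* null.

After passing to a subsequence, choose pairwise disjoint balls $B(x_n,r_n)\subset U(\bar x,r)\setminus\{\bar x\}$ with $r_n\to0$. Choose $s_n\in(0,1]$ with $s_n\to0$ and $\|a_n\|+s_n>1$. Define
$$\varphi_n(x_n+h):=J(x_n)+\langle a_n+2s_ne_n^*,h\rangle+s_n\|h\|,$$
$$\psi_n(x_n+h):=J(x_n+h)+s_n(r_n-\|h\|)-4|\langle e_n^*,h\rangle|.$$
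Put
$$\chi_n:=\min\{\varphi_n,\psi_n\},\qquad E_n:=\{\chi_n>J\},\qquad S:=X\setminus\bigcup_nE_n.$$
Each $E_n$ is an open subset of $U(x_n,r_n)$, so $S$ is closed and contains $\bar x$.

*Step 2: $N(\bar x;S)=X^*$.* We have $x_n\in S$, and $\psi_n>J$ near $x_n$. So, for small $h$ with $x_n+h\in S$,
$$\varphi_n(x_n+h)\le J(x_n+h)\le J(x_n)+\langle a_n,h\rangle+o(\|h\|).$$
This gives $2\langle e_n^*,h\rangle+\|h\|\le o(\|h\|)$, and hence $2e_n^*+B^*\subset\hat\partial\delta_S(x_n)$. Letting $n\to\infty$, we get $B^*\subset N(\bar x;S)$.

*Step 3: an auxiliary function.* Let $G:=\max\{J,\sup_n\chi_n\}$. This lsc function equals $J$ on $S$ and $\chi_n$ on $E_n$, and it is Lipschitz on $U(\bar x,r)$. For each $m$, only the indices $n\ge m$ contribute to $G$ near $\bar x$. Since $J$ has strict derivative $0$ at $\bar x$,
$$G^\circ(\bar x;v)\le\sup_{n\ge m}\big(4|\langle e_n^*,v\rangle|+s_n\|v\|\big)\to0\quad\text{as }m\to\infty.$$
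Hence $\partial G(\bar x)\subset\{0\}$.

We claim that $d_S^J=d_X^G$. The inequality $d_S^J\ge d_X^G$ is clear. As $d_S^J$ is nonexpansive, the reverse inequality follows once we show $d_S^J(y)\le G(y)$ for $y\in E_n$.

Each of $\varphi_n$ and $\psi_n$ decreases at rate at least one along some ray from $y$, as long as the ray stays in $B(x_n,r_n)$. For $\varphi_n$, use the direction $-v$, where $\|v\|=1$ and $(\|a_n\|+2s_n)\langle e_n^*,v\rangle-s_n\ge1$. For $\psi_n$, take a unit vector $v$ with $\langle e_n^*,v\rangle\ge3/4$, and use whichever of $\pm v$ increases $|\langle e_n^*,\cdot-x_n\rangle|$ from the start.

Follow the ray belonging to the function that attains $\chi_n(y)$, up to its first point $y'\notin E_n$. Then $y'\in S$, and by continuity
$$J(y')\le\chi_n(y')\le G(y)-\|y-y'\|.$$
This proves the claim.

*Step 4: $\partial d_S^J(\bar x)\subset\{0\}$.* If $z\in S\cap U(\bar x,r)$, then $d_S^J(z)=J(z)$, so $z$ itself attains $d_X^G(z)$.

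Now let $z\in E_n$ and $y\in S$. The first point $y'$ of the segment $[z,y]$ outside $E_n$ belongs to $S\cap B(x_n,r_n)$, and
$$G(y')=J(y')=d_X^J(y')\le\|y'-y\|+J(y).$$
So $\|z-y'\|+G(y')\le\|z-y\|+J(y)$. Hence $d_X^G(z)$ has a minimizing sequence in $B(x_n,r_n)$.

In both cases, the minimizing sequences lie arbitrarily close to $\bar x$ when $z$ is close enough to $\bar x$. Lemma 3.1 therefore gives $\partial d_S^J(\bar x)\subset\partial G(\bar x)\subset\{0\}$. $\square$

**Theorem 4.2.** *Let $X$ be Asplund, let $\bar x\in X$, and let $J:X\to\mathbb R$ be lsc with $d_X^J$ finite. The following are equivalent.*

(a) *$N(\bar x;S)=\operatorname{cone}\partial d_S^J(\bar x)$ for every closed set $S\ni\bar x$.*

(b) *Condition (W) holds for $S=X$, and $J$ is Lipschitz near $\bar x$ with $\operatorname{lip}J(\bar x)<1$ and $\partial_CJ(\bar x)=\{0\}$.*

**Proof.** Condition (W) passes from $X$ to every closed $S\ni\bar x$. So (b)$\Rightarrow$(a) follows from Corollary 3.1.

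Assume (a). Taking $S=X$ gives $\partial d_X^J(\bar x)=\{0\}$. Alternative (B) of Lemma 4.2 contradicts (a), so (A) holds, and only (W) remains to be checked.

Choose $\ell<1$ such that, for all small $r>0$, $J=d_X^J$ is $\ell$-Lipschitz on $B(\bar x,r)$. If $\|y-\bar x\|>r$, let $y'\in[\bar x,y]$ be the point at distance $r$ from $\bar x$. Then
$$\|y-\bar x\|+J(y)\ge r+d_X^J(y')=r+J(y')\ge J(\bar x)+(1-\ell)r.$$
This gives (W). $\square$

Finally, we obtain the corresponding statement for (1.2).

**Corollary 4.2.** *Let $X$ be Asplund with $\dim X\ge2$. Let $J:X\to\mathbb R$ be lsc, Lipschitz near $\bar x$, and strictly differentiable at $\bar x$ with derivative $a$. Assume (W) for $S=X$. Then (1.2) holds for every closed $S\ni\bar x$ if and only if $a=0$ and $\operatorname{lip}J(\bar x)<1$.*

**Proof.** Sufficiency is Corollary 3.1. For necessity, Theorem 3.1(iii) gives $\partial f(\bar x)=a+N(\bar x;S)$ for every closed $S\ni\bar x$.

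If $a\ne0$, take $S:=\bar x+\ker v^*$ with $v^*$ linearly independent of $a$. Then $\partial f(\bar x)=a+\mathbb Rv^*$. Each ray from the origin meets this line at most once, so the second equality in (1.2) fails.

If $a=0$, then $\partial d_X^J(\bar x)\subset\partial J(\bar x)\subset\{0\}$ by Proposition 3.1. If moreover $\operatorname{lip}J(\bar x)\ge1$, Lemma 4.2 provides $S$ with $\partial f(\bar x)=N(\bar x;S)=X^*$ and $\partial d_S^J(\bar x)\subset\{0\}$. So the first equality in (1.2) fails. $\square$
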